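\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathtools}
\usepackage{hyperref}
\usepackage{cleveref}

\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\MMD}{\operatorname{MMD}}

\title{Capacity Bounds for Boson-Sampling Generative Models\\ with Arbitrary Readout}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\maketitle

\begin{abstract}
Boson Sampling Born Machines with a fixed classical readout can represent every distribution on $n$ bits once they have exponentially many modes. We ask how many arbitrary data points they can fit at smaller sizes. Consider $k$ photons in $m\ge2k^2$ modes, a uniform loss rate $\eta$ bounded away from $1$, and postselection that succeeds with probability at least $\gamma$, where $\gamma\le1/2$ and both $m$ and $1/\gamma$ are polynomial in $n$. Suppose either that $\eta\gg\log n/\sqrt n$, or that $k\ll n^{3/2}/\log^2n$, in which case $\eta=0$ is allowed. If $\rho=(1-\eta)k\log_2(m/k)/n$ tends to infinity, we prove that the best readout fits $(1+o(1))\rho$ points. The capacity is therefore set by the number of bits in one shot, and it is far below what the $\Theta(mk)$ trainable parameters would allow. Under the same assumptions, the best worst-case squared maximum mean discrepancy for a narrow Gaussian kernel is $\Theta(1/\rho)$, and no fixed lift of the data can be matched in total variation by a model that generates two random data points. For lossless models with more photons and constant $\gamma$, we prove the weaker capacity bound $O(k^2\log m/n)$. The bounds are unconditional and cover every interferometer and every readout.
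\end{abstract}

\section{Introduction}

Some quantum generative models can be optimized on a classical computer, so that quantum hardware is needed only for sampling \cite{recio}. This approach has recently been carried over to linear optics \cite{kurkin,gottlieb,kolarovszki}, where models with millions of parameters have been trained \cite{rubio}. Kurkin et al.\ \cite{kurkin} studied the expressivity of the \emph{Boson Sampling Born Machine} (BSBM), in which $k$ single photons pass through a trainable $m$-mode interferometer. They extended it by a fixed readout map to $n$-bit strings and built towers of models that start at a polynomial-size boson sampler and become universal at exponential size. They also proposed to train such models on data lifted to the space of photon-counting outcomes. They left open how to quantify the expressivity of the intermediate levels.

We use the traditional measure of \emph{capacity} \cite{cover}, which here is the number $D$ of arbitrary data points that a model can reproduce. Two different answers are plausible. Parameter counting, the obstruction used in \cite{kurkin}, allows about $mk/n$ points. A single shot contains about $k\log(m/k)$ bits, enough to write down $k\log(m/k)/n$ points. The second number is not a bound for general models, because a shot has to reveal only one data point. For example, unrestricted circuits on $n$ qubits can fit any data set. Bounds for random access codes \cite{antv} do not decide the question either: about $D$ shots are needed to see a prescribed point, and $D$ then cancels from the inequality.

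We show that for boson samplers the second answer is correct, up to a factor $1+o(1)$ and the fraction of photons lost. For dilute models of polynomial size with efficient postselection, this holds for every photon number once the loss rate is well above $\log n/\sqrt n$, and it holds without loss when $k\ll n^{3/2}/\log^2 n$. In these regimes no use of interference does asymptotically better than writing the whole data set into every shot. At a constant positive loss rate the result extends to $\log k\log m=o(n)$, and an example based on photon bunching shows that this range is optimal for fitting data sets. For lossless models with many photons we do not determine the capacity, but at constant postselection probability we bound it by $O(k^2\log m/n)$ in the same range. The method also shows that towers with at most $2^{n+1}$ collision-free outcomes per level, as required in the sufficient conditions and the interpolation construction of \cite{kurkin}, fail on almost every \emph{two-point} data set at their polynomial-size levels.

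To our knowledge, parameter counting was the only available bound on this capacity. Other recent limitations are computational. They concern classical spoofing of the training loss \cite{crognaletti,molteni} and classical simulation of lossy Haar-random interferometers \cite{go,lim}, whereas our interferometer may depend on the data in any way. Our proof follows the pattern of the blowing-up lemma \cite{agk}. It borrows the use of noise to shorten the blow-up from Liu, van Handel and Verd\'u \cite{liu}, and the use of low-degree approximate projectors from many-body theory \cite{kuwahara,anshu}. The new ingredient is such a projector for single photons in unknown modes. Its error is matched to the effect of loss, and its degree does not depend on $k$.

\Cref{sec:prelim} defines the model and its capacity. \Cref{sec:lists} shows that one ideal shot confines the likely outputs of a model to a short list. \Cref{sec:capacity} derives the capacity bounds, the matching constructions and the consequences for training. \Cref{sec:discussion} lists open problems, and the appendices prove two technical lemmas.

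\section{Preliminaries}\label{sec:prelim}

Throughout, $\log$ has base $2$, $1\le k\le m$ and $m\ge2$. Total variation distance is denoted by $\TV$.

\subsection{Linear optics with uniform loss}

Let $\Phi_m^k:=\{s\in\mathbb N^m:\|s\|_1=k\}$ be the set of $k$-photon patterns, collisions included, and let $\Phi_m^{\le k}$ be the set of patterns with at most $k$ photons. They label the Fock bases of the spaces $\mathcal H_m^k$ and $\mathcal H_m^{\le k}$. Unless another basis is named, \emph{diagonal} means diagonal in the Fock basis. An interferometer $U\in\mathcal U(m)$ acts by $\hat U\hat a_i^\dagger\hat U^\dagger=\sum_jU_{ji}\hat a_j^\dagger$. The ideal output state and the \emph{bare distribution} are
\[
 \ket{\psi_U}:=\hat U\ket{1^k0^{m-k}},\qquad P_U(s):=|\langle s|\psi_U\rangle|^2 .
\]
They depend only on the first $k$ columns $v_1,\dots,v_k$ of $U$, which can be any orthonormal vectors.

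Loss at rate $\eta\in[0,1)$ is described by the isometry $J$ that replaces each $\hat a_j^\dagger$ by $\sqrt{1-\eta}\,\hat a_j^\dagger+\sqrt\eta\,\hat b_j^\dagger$, where the $\hat b_j$ are environment modes. It satisfies $J\hat U=(\hat U\otimes\hat U)J$. For an operator $E$ on $\mathcal H_m^{\le k}$ we define the operator
\[
 E^\eta:=J^\dagger(E\otimes I)J\quad\text{on }\mathcal H_m^k .
\]
If $E$ is diagonal, so is $E^\eta$. Its entry $E^\eta(s)$ is then the mean of $E$ after each photon of $s$ is deleted independently with probability $\eta$.

\subsection{Extended BSBMs and their capacity}

\begin{definition}[Extended BSBM with loss]
A model consists of the sizes $n,m,k$, a loss rate $\eta$ and a fixed \emph{readout} $f:\Phi_m^{\le k}\to\{0,1\}^n\cup\{\bot\}$. Given $U$, it prepares $\ket{\psi_U}$, applies loss, counts photons and applies $f$. The value $\bot$ rejects the shot. We write $q_U(x)$ for the probability of the output $x$, and set
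\[
 Z_U:=\sum_{x\in\{0,1\}^n}q_U(x),\qquad q_U^\star:=q_U/Z_U .
\]
The interferometer $U$ is \emph{$\gamma$-admissible} if $Z_U\ge\gamma$.
\end{definition}

The extended BSBM of \cite{kurkin} is the case in which $\eta=0$ and $f$ rejects exactly the collisions. Threshold detectors, parity readouts and heralding on any set of modes are also special cases. We do not require $f$ to be efficiently computable.

\begin{definition}[Capacity]
The \emph{capacity} at $(n,m,k,\eta,\gamma)$ is the largest $D\le2^n$ for which some readout has the following property: every distribution on $\{0,1\}^n$ supported on at most $D$ points equals $q_U^\star$ for a $\gamma$-admissible $U$.
\end{definition}

Our impossibility results also exclude approximate fits to typical data. A \emph{random data set} consists of independent uniform strings $x_1,\dots,x_D\in\{0,1\}^n$, drawn after the readout is fixed. Its empirical distribution is denoted by $\hat p$.

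\begin{remark}[Postselection has to be limited]
Cut each $x_a$ into $k$ symbols. Give photon $i$ its own block of modes, and put it in the uniform superposition of the pairs $(a,\,i\text{th symbol of }x_a)$. Accepting only when all photons are detected with the same $a$ reproduces $\hat p$ with $m=kD2^{\lceil n/k\rceil}$ modes. However, the acceptance probability is at most $D^{1-k}$.
\end{remark}

\section{Likely outputs of a BSBM}\label{sec:lists}

For $\lambda\ge1$ define
\begin{equation}\label{eq:w}
 w(\lambda):=\min\bigl\{\lambda/\eta^2,\ \lambda+k^{2/3}\lambda^{1/3}\bigr\},
\end{equation}
where the first entry is infinite if $\eta=0$. Note that $w(\lambda)\ge\lambda$, and that $w(c\lambda)\le c\,w(\lambda)$ for $c\ge1$.

\begin{theorem}[Short lists]\label{thm:lists}
There is an absolute constant $C$ with the following property. Let $\lambda\ge1$, and let $(E_x)$ be a finite family of operators on $\mathcal H_m^{\le k}$ with $0\preceq E_x\preceq I$ and $\sum_xE_x\preceq BI$. Suppose that either
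\begin{enumerate}
 \item[(i)] $0<\eta<1$ and $L:=Bm^{C\lambda/\eta^2}$, or
 \item[(ii)] $0\le\eta<1$, all $E_x$ are diagonal, and $L:=Bm^{Cw(\lambda)}$.
\end{enumerate}
Then there are orthogonal projectors $\Pi_x$ on $\mathcal H_m^k$, diagonal in case (ii), such that $\sum_x\Pi_x\preceq LI$ and
\begin{equation}\label{eq:lists}
 \bra{\psi_U}E_x^\eta\ket{\psi_U}\cdot\|(I-\Pi_x)\psi_U\|^2\le2^{-\lambda}\qquad\text{for all $x$ and all $U$.}
\end{equation}
\end{theorem}

To interpret the theorem, let $E_x$ be the indicator of $f^{-1}(x)$, so that $B=1$, and put $\mathcal L(s):=\{x:\Pi_x\ket s=\ket s\}$. These lists do not depend on $U$, and
\begin{equation}\label{eq:classical}
 |\mathcal L(s)|\le m^{Cw(\lambda)},\qquad q_U(x)\cdot\Pr_{s\sim P_U}[x\notin\mathcal L(s)]\le2^{-\lambda}.
\end{equation}
Thus one ideal shot usually determines a short list that contains every likely output of the model, including those that this shot would not produce.

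The idea of the proof is to recover $\psi_U$ from $E_x^\eta\psi_U$ by an operator that moves few photons. All such operators lie in the span of a small set that does not depend on $U$. Both steps of the recovery are governed by one polynomial. For $\nu\in\Phi_m^k$ let
\begin{equation}\label{eq:F}
 F_\nu(u):=\prod_{i=1}^k\bigl(1+u(\nu_i-1)\bigr)=\sum_{d\ge0}e_d(\nu)u^d ,
\end{equation}
so that $e_d(\nu)$ is the $d$th elementary symmetric polynomial in $\nu_1-1,\dots,\nu_k-1$. The value $F_\nu(1)=\nu_1\cdots\nu_k$ is the indicator of $\nu=1^k0^{m-k}$. The value $F_\nu(\eta)$ controls how much coherence between $\nu$ and $1^k0^{m-k}$ survives the loss.

\begin{lemma}[Damping by loss]\label{lem:loss}
For $0<\eta<1$ we have $0<F_\nu(\eta)\le1$. Let $\hat F:=\sum_\nu F_\nu(\eta)\,\hat U\ket\nu\bra\nu\hat U^\dagger$. For every $0\preceq E\preceq I$ and every $\phi\in\mathcal H_m^k$,
\[
 |\bra\phi E^\eta\ket{\psi_U}|^2\le\bra\phi\hat F\ket\phi\,\bra{\psi_U}E^\eta\ket{\psi_U}.
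\]
\end{lemma}

\begin{proof}
Since $J\hat U=(\hat U\otimes\hat U)J$, we may conjugate $E$ and assume $U=I$. Write $\psi=\psi_I$. Let $\Gamma$ project onto the states whose environment has at most one photon in each of its first $k$ modes and none in the others. Then $\Gamma J\psi=J\psi$, and $\Gamma$ commutes with $E\otimes I$. The Cauchy--Schwarz inequality and $E^2\preceq E$ give
\[
 |\bra\phi E^\eta\ket\psi|^2=|\langle\Gamma J\phi,(E\otimes I)J\psi\rangle|^2\le\bra\phi J^\dagger\Gamma J\ket\phi\,\bra\psi E^\eta\ket\psi .
\]
The operator $J^\dagger\Gamma J$ is diagonal, because in $J\ket\nu$ the system and environment patterns add up to $\nu$. A mode with $\nu_i\ge0$ photons loses at most one of them with probability $(1-\eta)^{\nu_i-1}(1+\eta(\nu_i-1))$, and loses none with probability $(1-\eta)^{\nu_i}$. The entry at $\nu$ is the product of the first expression over $i\le k$ and the second over $i>k$. The powers of $1-\eta$ cancel since $\|\nu\|_1=k$. The entry therefore equals $F_\nu(\eta)$, and it is a positive probability.
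\end{proof}

\begin{lemma}[Weighted approximate projector]\label{lem:poly}
Let $0<\eta<1$ and $\theta:=2^{-16}\eta^2$. For every integer $\ell\ge1$ there are numbers $g_0,\dots,g_\ell$ with $|g_d|\le2^\ell$ such that
\[
 \Bigl|\sum_{d=0}^\ell g_de_d(\nu)-F_\nu(1)\Bigr|\le\frac{2e^{-\theta\ell}}{\sqrt{F_\nu(\eta)}}\qquad\text{for all }\nu\in\Phi_m^k .
\]
\end{lemma}

\noindent The proof uses analytic continuation and is given in Appendix~\ref{app:poly}.

\begin{proof}[Proof of \Cref{thm:lists}]
\emph{Case (i).} Put $\ell:=\lceil(\lambda+2)/\theta\rceil=O(\lambda/\eta^2)$. Let $\mathcal W$ be the set of words of length at most $\ell$ in the $m^2$ operators $\hat a_j^\dagger\hat a_l$, including the empty word. There are at most $(2m^2)^\ell$ words, and each has norm at most $k^\ell\le m^\ell$ on $\mathcal H_m^k$. Define
\[
 M_x:=\sum_{W\in\mathcal W}WE_x^\eta W^\dagger,\qquad A:=(8m^2)^\ell,\qquad\tau:=e^{-2\theta\ell}/A^2 .
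\]
Let $\Pi_x$ be the spectral projector of $M_x$ for the eigenvalues above $\tau$. Since $\Pi_x\preceq M_x/\tau$,
\[
 \sum_x\Pi_x\preceq B(2m^4)^\ell\tau^{-1}I\preceq B(2m)^{8\ell}I ,
\]
which is a bound of the required form.

To prove \eqref{eq:lists}, fix $x$ and $U$, and write $\psi=\psi_U$ and $q=\bra\psi E_x^\eta\ket\psi$. Let $G$ be the operator with eigenvalue $\sum_{d\le\ell}g_de_d(\nu)$ on $\hat U\ket\nu$, and let $Y:=G-\ket\psi\bra\psi$. By \Cref{lem:poly}, $Y\hat FY^\dagger\preceq4e^{-2\theta\ell}I$. Applying \Cref{lem:loss} to $Y^\dagger\phi$ for all unit vectors $\phi$ gives
\begin{equation}\label{eq:recover}
 \|GE_x^\eta\psi-q\psi\|=\|YE_x^\eta\psi\|\le2e^{-\theta\ell}\sqrt q .
\end{equation}

The operator $G$ arises from the polynomial $\sum_dg_de_d$ by substituting
\[
 \hat U\hat a_i^\dagger\hat a_i\hat U^\dagger=\sum_{j,l}U_{ji}\overline{U_{li}}\,\hat a_j^\dagger\hat a_l
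\]
for $\nu_i$. The absolute values of these coefficients sum to $\|v_i\|_1^2\le m$. Hence $G=\sum_{W\in\mathcal W}c_WW$ with
\[
 \sum_W|c_W|\le2^\ell\sum_{d=0}^\ell k^d(m+1)^d\le A .
\]
For each word we have $(I-\Pi_x)WE_x^\eta W^\dagger(I-\Pi_x)\preceq\tau I$, and therefore
\[
 \|(I-\Pi_x)WE_x^\eta\psi\|\le\|(I-\Pi_x)W(E_x^\eta)^{1/2}\|\,\sqrt q\le\sqrt{\tau q}.
\]
Summing over the words gives $\|(I-\Pi_x)GE_x^\eta\psi\|\le A\sqrt{\tau q}=e^{-\theta\ell}\sqrt q$. With \eqref{eq:recover} we obtain $q\|(I-\Pi_x)\psi\|\le3e^{-\theta\ell}\sqrt q$. This implies \eqref{eq:lists}, because $9e^{-2\theta\ell}\le2^{-\lambda}$.

\emph{Case (ii).} Every word maps Fock states to multiples of Fock states, so the projectors above are diagonal when the $E_x$ are. This covers the first entry of the minimum in \eqref{eq:w}. For the second entry we introduce an artificial loss rate $\eta':=\min\{1/2,(\lambda/k)^{1/3}\}$ and put $r:=\lfloor2\eta'k\rfloor$. Define diagonal operators by
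\[
 E_x'(s'):=\max\{E_x^\eta(s):s\in\Phi_m^k,\ s\ge s'\text{ entrywise}\}\quad\text{if }\|s'\|_1\ge k-r,
\]
and $E'_x(s'):=0$ otherwise. Each maximum ranges over at most $m^r$ patterns, so $\sum_xE_x'\preceq Bm^rI$. By Markov's inequality, loss at rate $\eta'$ removes at most $r$ photons with probability at least $1/2$. Hence $(E_x')^{\eta'}\succeq\frac12E_x^\eta$. Case (i), applied to $(E'_x)$ with $\eta'$ and $\lambda+1$, now gives \eqref{eq:lists}. The total exponent of $m$ is $r+O(\lambda/\eta'^2)=O(\lambda+k^{2/3}\lambda^{1/3})$.
\end{proof}

\begin{remark}[The exponent $2/3$]
For $m=k$, recognizing the pattern $1^k$ means deciding whether $k$ photons occupy distinct modes. The exponent in \eqref{eq:w} agrees with the approximate degree $\Theta(k^{2/3})$ of element distinctness \cite{shi,ambainis}.
\end{remark}

We pass from lists to data sets by measuring the projectors one after another, as in \cite{antv}.

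\begin{lemma}[Counting]\label{lem:count}
Let $\Pi_x$, $x\in\{0,1\}^n$, be projectors with $\sum_x\Pi_x\preceq LI$, let $\mathcal K$ be a subspace, and let $1\le d\le D$. For a random data set, consider the event that some unit vector $\psi$ within distance $1/4$ of $\mathcal K$ satisfies $\|(I-\Pi_{x_a})\psi\|\le1/(4d)$ for at least $d$ indices $a$. This event has probability at most $4\dim\mathcal K\,(DL2^{-n})^d$.
\end{lemma}

\begin{proof}
Suppose first that the indices are $1,\dots,d$. Put $Y:=\Pi_{x_d}\cdots\Pi_{x_1}\Pi_{\mathcal K}$, where $\Pi_{\mathcal K}$ projects onto $\mathcal K$. Telescoping gives $\|\psi-Y\psi\|\le\frac14+d\cdot\frac1{4d}=\frac12$, so $\operatorname{tr}Y^\dagger Y\ge1/4$. On the other hand, averaging over $x_d,\dots,x_1$ in turn gives $\mathbb E\operatorname{tr}Y^\dagger Y\le(L2^{-n})^d\dim\mathcal K$. The claim follows from Markov's inequality and a union bound over at most $D^d$ sets of indices.
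\end{proof}

\section{Capacity: threshold, constructions and classical training}\label{sec:capacity}

From now on $n\to\infty$, and all parameters may depend on $n$ unless they are called constant. Put
\[
 \rho:=\frac{(1-\eta)\,k\log(m/k)}{n},\qquad\lambda_0:=\log(k/\gamma).
\]
The sharp results use two \textbf{assumptions}.
\begin{enumerate}
 \item[A1.] \textbf{Dilute model.} We have $m\ge2k^2$, $\rho\ge1$, and $\eta\le\eta_0$ for a constant $\eta_0<1$.
 \item[A2.] \textbf{Long data points.} We have $0<\gamma\le1/2$ and $w(\lambda_0)\log m=o(n)$.
\end{enumerate}
If $m$ and $1/\gamma$ are polynomial in $n$, then A2 holds whenever $\eta\sqrt n/\log n\to\infty$ or $k=o(n^{3/2}/\log^2n)$. Together, A1 and A2 imply $\log m=o(n)$, and hence $\rho=o(k)$, $k\to\infty$ and $m/k\to\infty$.

\subsection{The capacity threshold}

Let $\mathcal B(x,\Delta)$ be the Hamming ball of radius $\Delta$ around $x$.

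\begin{theorem}[Capacity]\label{thm:capacity}
Assume A1 and A2.
\begin{enumerate}
 \item[(a)] There is an efficiently computable readout that represents exactly every distribution supported on at most $(1-o(1))\rho$ points, with acceptance probability $1-o(1)$ and without collisions.
 \item[(b)] Let $\xi>0$ be constant, $D\le k$ and $\Delta=o(n)$. For every readout, a random data set has the following property with probability $1-o(1)$. For every $U$, fewer than $(1+\xi)\rho$ indices $a$ satisfy
 \begin{equation}\label{eq:heavy}
  q_U(\mathcal B(x_a,\Delta))\ge(\gamma/k)^3 .
 \end{equation}
 In particular, $\TV(q_U^\star,\hat p)\ge1-(1+\xi)\rho/D-k^{-2}$ for every $\gamma$-admissible $U$.
\end{enumerate}
Consequently, the capacity lies between $\lfloor(1-o(1))\rho\rfloor$ and $(1+o(1))\rho$.
\end{theorem}

Part (a) stores the data in an erasure code and uses a few photons to choose a point. For part (b), direct use of \Cref{thm:lists} and \Cref{lem:count} would miss the factor $1-\eta$. We recover it by treating most of the loss as part of the interferometer.

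\begin{proof}
\emph{(a)} Let $Q$ be the largest power of two not exceeding $m/k$, so that $Q\ge k$. Give each photon a block of $Q$ modes labelled by $\mathbb F_Q$. Put
\[
 h:=\lceil k^{2/3}\rceil,\qquad r:=\lfloor(1-\eta)k\rfloor-2h,\qquad D:=\lfloor r\log Q/n\rfloor .
\]
Then $D=\lfloor(1-o(1))\rho\rfloor\le Q$. Suppose that the target gives weight $p_a$ to $x_a$ for $a\le D$. Write the $Dn$ data bits into the coefficients of a polynomial $g\in\mathbb F_Q[y]$ of degree less than $r$. Fix distinct field elements $y_1,\dots,y_{k-h}$, and send photon $i\le k-h$ to position $g(y_i)$ of its block. Put each of the last $h$ photons in the state $\sum_a\sqrt{p_a}\ket a$ on the first $D$ modes of its block. These $k$ columns are orthonormal, and no collisions occur.

The readout accepts if at least $r$ of the first $k-h$ photons and at least one of the last $h$ survive. It interpolates $g$, reads $a$ from the first survivor among the last $h$ photons, and outputs $x_a$. All other patterns are rejected. The first group has at least $r+h$ survivors on average, so by Chebyshev's inequality the rejection probability is at most $k/(4h^2)+\eta_0^h=o(1)$. Acceptance depends only on which photons are lost, so $q_U^\star$ is exactly the target.

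\emph{(b)} We may assume $\xi\le1$. Put $\eta':=\min\{\eta,\xi/8\}$ and $t:=(1-\eta)/(1-\eta')$. Add $k$ modes, and replace each column $v_i$ by $\sqrt t\,v_i\oplus\sqrt{1-t}\,\delta_i$, where $\delta_i$ is the $i$th standard basis vector of $\mathbb C^k$. The new columns are orthonormal. Denote their output state by $\tilde\psi_U$. Discarding the added modes leaves each photon in its mode $v_i$ independently with probability $t$. Thus the model with loss rate $\eta'$, whose readout ignores the added modes, again has output probabilities $q_U$.

Let $r:=\lfloor tk+2\sqrt k\rfloor$. Let $\mathcal K\subseteq\mathcal H_{m+k}^k$ be spanned by the patterns with at most $r$ photons in the original modes and at most one in each added mode. In $\tilde\psi_U$ the number of photons in the original modes is binomial with parameters $k$ and $t$. By Chebyshev's inequality it exceeds $r$ with probability at most $1/16$, so $\tilde\psi_U$ is within distance $1/4$ of $\mathcal K$. Since $t\ge1-\eta_0$ and $m/k\to\infty$, for large $n$ we have
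\[
 \log\dim\mathcal K\le k+\log\binom{m+r}{r}\le(1+o(1))\,tk\log(m/k)\le(1+\xi/2)\rho n .
\]

Let $E_x$ indicate that the output lies in $\mathcal B(x,\Delta)$. Then $\sum_xE_x\preceq BI$ with $B=|\mathcal B(0,\Delta)|=2^{o(n)}$. Apply \Cref{thm:lists}(ii) to the enlarged model with $\lambda=9\lambda_0$. Replacing $\eta$ by $\eta'$ increases $w$ by a factor of at most $64/\xi^2$, so A2 gives $L=2^{o(n)}$.

Put $d:=\lceil(1+\xi)\rho\rceil$. The claim about \eqref{eq:heavy} is trivial unless $d\le D$. Every index satisfying \eqref{eq:heavy} has
\[
 \|(I-\Pi_{x_a})\tilde\psi_U\|^2\le(\gamma/k)^6\le(4d)^{-2}.
\]
By \Cref{lem:count}, the probability that some $U$ has $d$ such indices is at most
\[
 4\cdot2^{(1+\xi/2)\rho n}\cdot2^{-(1-o(1))(1+\xi)\rho n}=o(1).
\]
Outside this event, every $\gamma$-admissible $U$ satisfies
\[
 1-\TV(q_U^\star,\hat p)\le\sum_a\min\{1/D,\,q_U^\star(x_a)\}\le(1+\xi)\rho/D+Dk^{-3}.
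\]
Finally, take $D=d$, which is at most $k$ for large $n$. An exact fit would give $q_U(x_a)\ge\gamma/k$ for all $d$ indices. Hence the capacity is less than $(1+\xi)\rho$.
\end{proof}

\subsection{Construction by photon bunching}

For constant $\eta>0$ and constant $\gamma$, assumption A2 reads $\log k\log m=o(n)$. The next example shows that \Cref{thm:capacity}(b) fails if this is relaxed to $O(n)$. It uses interference to make about $\log k$ photons choose the same data point.

\begin{proposition}[Short data points]\label{prop:bunch}
For every constant $\eta\in(0,1)$ there is a sequence of models satisfying A1, with $n=\Theta(\log k\log m)$ and $\rho=\Theta(k/\log k)$, that represent the empirical distribution of every list of $k$ strings exactly, with acceptance probability $1-o(1)$.
\end{proposition}

\begin{proof}
Put $t:=1-\eta$ and let the integer $r$ tend to infinity. Set $b:=\lceil r(e/t)^r\rceil$ and $k:=br$. Let $Q$ be the least power of two with $Q\ge k^3$, and set $m:=kQ^2$ and $n:=r\log Q$. Then $r=\Theta(\log k)$ and $\rho=2tk/r$. Identify $x_a$ with a polynomial $g_a$ over $\mathbb F_Q$ of degree less than $r$.

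Divide the photons into $b$ groups of size $r$, and pass each group through an $r$-mode Fourier interferometer. This gives $k$ output ports. Spread port $a$ evenly over the modes $(a,y,g_a(y))$, $y\in\mathbb F_Q$. Counting photons now amounts to counting them in the ports and giving each an independent uniform label $y$. Call a port \emph{full} if $r$ photons from it are detected. The readout accepts if some port is full and all detected labels are distinct. Among the full ports it selects the one with the smallest label, in a fixed order on $\mathbb F_Q$. It then interpolates the polynomial of that port and outputs it.

All photons of a group leave through its first port with probability $r!/r^r\ge e^{-r}$, and they all survive with probability $t^r$. The groups are independent, so the rejection probability is at most $(1-(t/e)^r)^b+k^2/Q\le e^{-r}+1/k$. The law of the port counts is invariant under permutations of the groups. It is also invariant under a cyclic shift within a group, since shifting the rows of the Fourier matrix only multiplies its columns by phases. These symmetries act transitively on the ports and respect the acceptance and selection rules. The selected port is therefore uniform.
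\end{proof}

\subsection{Lossless models with many photons}

Without loss, A2 restricts the photon number. The following bound is weaker by a factor of order $k$, but it needs neither loss nor this restriction.

\begin{theorem}[Arbitrary loss rate]\label{thm:lossless}
For constants $\varepsilon\in[0,1)$ and $\gamma\in(0,1]$ there is a constant $C'$ with the following property. Let $\eta\in[0,1)$, and suppose that $D\ge C'k^2\log m/n$ and $\log(2D)\log m=o(n)$. For every readout, with probability $1-o(1)$ over a random data set, no $\gamma$-admissible $U$ satisfies $\TV(q_U^\star,\hat p)\le\varepsilon$. In particular, the capacity is $O(k^2\log m/n)$ whenever $\log(2k)\log m=o(n)$.
\end{theorem}

We simulate the model by a fixed quantum measurement on a lossy boson sampler with $O(k^2)$ photons. This is why \Cref{thm:lists}(i) allows non-diagonal operators. The simulation has to erase the labels of the photons, a version of the index erasure problem \cite{erasure}. We identify $\mathcal H_m^k$ with the symmetric subspace of $(\mathbb C^m)^{\otimes k}$ and use the following lemma, proved in Appendix~\ref{app:sym}.

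\begin{lemma}[Symmetrization from copies]\label{lem:sym}
For every integer $R\ge2k$ there is a linear map $X:(\mathbb C^m)^{\otimes Rk}\to\mathcal H_m^k\otimes(\mathbb C^m)^{\otimes(R-1)k}$ of norm at most $1$ such that, for every $U$,
\[
 \Bigl\|X\bigotimes_{i=1}^kv_i^{\otimes R}-\psi_U\otimes\bigotimes_{i=1}^kv_i^{\otimes(R-1)}\Bigr\|\le\frac{2k}R .
\]
\end{lemma}

\begin{proof}[Proof of \Cref{thm:lossless}]
Put $\alpha:=(1-\varepsilon)\gamma$ and $R:=\lceil16k/\alpha\rceil$. Let $E_x$ be the indicator of $f^{-1}(x)$, and let $q_U'(x)$ be the expectation of $E_x':=X^\dagger(E_x^\eta\otimes I)X$ in the state $\bigotimes_iv_i^{\otimes R}$. Vectors $\phi,\phi'$ of norm at most one satisfy $\|\ket\phi\bra\phi-\ket{\phi'}\bra{\phi'}\|_1\le2\|\phi-\phi'\|$. Hence $\sum_x|q_U'(x)-q_U(x)|\le\alpha/4$.

The data points are distinct with probability $1-o(1)$, and we assume this. If a $\gamma$-admissible $U$ has error at most $\varepsilon$, then $\sum_a\min\{1/D,q_U(x_a)\}\ge\alpha$. The same sum for $q_U'$ is at least $3\alpha/4$. So at least $d:=\lceil\alpha D/2\rceil$ indices satisfy $q_U'(x_a)\ge\alpha/(4D)$.

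Now take a boson sampler with $k':=4Rk$ photons, $m':=k'm$ modes and loss rate $1/2$. Each photon has its own block of $m$ modes. For each $i$, a fixed set of $4R$ photons, said to be of type $i$, is prepared in the state $v_i$. Define $E''_x$ separately on each sector with given photon numbers in the blocks. If every block has at most one photon and each type has at least $R$ survivors, $E_x''$ acts as $E_x'$ on the first $R$ survivors of each type and as the identity on the rest. On the other sectors it is zero. These operators do not depend on $U$, and $\sum_xE_x''\preceq I$. By Chebyshev's inequality, some type has fewer than $R$ survivors with probability at most $k/R<1/2$. The outcome $x$ therefore has probability at least $q_U'(x)/2$.

Apply \Cref{thm:lists}(i) with $\lambda=\log(128D^3/\alpha)$. For each of the $d$ indices above, the ideal state $\psi$ of the new sampler satisfies $\|(I-\Pi_{x_a})\psi\|\le1/(4D)\le1/(4d)$. Since $\log m'=O(\log m)$, we have $DL=2^{o(n)}$. \Cref{lem:count}, with $\mathcal K=\mathcal H_{m'}^{k'}$, bounds the probability of this event for large $n$ by
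\[
 4\,(m')^{k'}2^{-dn/2}=2^{O(k^2\log m)-dn/2}.
\]
This is at most $2^{-dn/4}$ if $C'$ is large enough. The capacity bound follows by taking $\varepsilon=0$ and $D=\lceil C'k^2\log m/n\rceil$.
\end{proof}

\subsection{Consequences for towers and for classical training}

\paragraph{Towers with small outcome spaces.}
Both the sufficient conditions in \cite[Section~4.2]{kurkin} and the interpolation construction in \cite[Section~4.3]{kurkin} require dilute levels with $2^{n-1}<\binom mk\le2^{n+1}$. At polynomial size this forces $k=\Omega(n/\log n)$. The next corollary shows that such a level gives superpolynomially small probability to at least one of two typical strings.

\begin{corollary}[Two data points]\label{cor:tower}
There are absolute constants $c>0$ and $k_0$ with the following property. Suppose that $k\ge k_0$, $m\ge k^2$ and $\binom mk\le2^{n+1}$. For every $\eta\in[0,1)$ and every readout, all but a fraction $6\cdot2^{-n/2}$ of the pairs $(x,y)$ satisfy $\min\{q_U(x),q_U(y)\}<2^{-ck}$ for every $U$.
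\end{corollary}

\begin{proof}
From $m^{k/2}\le(m/k)^k\le2^{n+1}$ we get $k\log m\le4n$. Use \eqref{eq:classical} with $\lambda=2ck$, and take $k_0=2/c$. The lists have size at most $2^{4C(2c+(2c)^{1/3})n}$, which is at most $2^{n/4}$ for small $c$. If $q_U(x)$ and $q_U(y)$ are both at least $2^{-ck}$, then each string is missing from $\mathcal L(s)$ with probability at most $2^{-ck}\le1/4$. So some list contains both. The number of lists is
\[
 \binom{m+k-1}{k}=\binom mk\prod_{i=0}^{k-1}\Bigl(1+\frac{2i}{m-i}\Bigr)\le2^{n+1}e^{k(k-1)/(m-k)}<6\cdot2^n .
\]
Hence at most $6\cdot2^{3n/2}$ of the $4^n$ pairs lie in a common list.
\end{proof}

\paragraph{The best achievable loss.}
BSBMs are usually trained with the maximum mean discrepancy \cite{gretton}. For a kernel $\kappa$ it is $\MMD(p,q)=\sup_{\|h\|_\kappa\le1}(\mathbb E_ph-\mathbb E_qh)$, where $\|\cdot\|_\kappa$ is the norm of the reproducing kernel Hilbert space. We take the Gaussian kernel $\kappa(x,y)=\exp(-\|x-y\|_1/(2\sigma^2))$ on the output space $\{0,1\}^n$.

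\begin{corollary}[Rate of approximation in MMD]\label{cor:mmd}
Assume A1, A2, $\rho\to\infty$ and $\sigma^2\log k=o(n)$. Then
\[
 \frac{1-o(1)}{4\rho}\le\min_f\ \sup_p\ \inf_{U:\,Z_U\ge\gamma}\MMD^2(p,q_U^\star)\le\frac{1+o(1)}{\rho},
\]
where $p$ ranges over all distributions on $\{0,1\}^n$.
\end{corollary}

\begin{proof}
The upper bound uses Maurey's sampling argument \cite{pisier}. Since $\kappa(x,x)=1$, the empirical distribution of $D$ independent samples from $p$ has expected squared MMD at most $1/D$ from $p$. \Cref{thm:capacity}(a) represents it for $D=(1-o(1))\rho$.

For the lower bound put $D:=\lceil2\rho\rceil$ and $\Delta:=\lceil6\sigma^2\ln k\rceil=o(n)$, so that $\kappa\le k^{-3}$ at distances above $\Delta$. Fix a readout and $\xi\in(0,1)$. With probability $1-o(1)$, a random data set satisfies \Cref{thm:capacity}(b) and has all pairwise distances above $\Delta$. Fix such a data set and a $\gamma$-admissible $U$. The set $S$ of indices violating \eqref{eq:heavy} has size at least $(1-\xi)\rho$. The function $h:=\sum_{a\in S}\kappa(x_a,\cdot)$ satisfies
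\[
 \|h\|_\kappa^2\le|S|(1+k^{-2}),\qquad\mathbb E_{\hat p}h\ge|S|/D,\qquad\mathbb E_{q_U^\star}h\le2|S|k^{-3}.
\]
Thus $\MMD^2(\hat p,q_U^\star)\ge(1-o(1))|S|/D^2\ge(1-\xi-o(1))/(4\rho)$, and $\xi$ is arbitrary.
\end{proof}

\paragraph{Training on lifted data.}
A \emph{lift} assigns to each string $x$ a distribution $\mu_x$ on $\Phi_m^k$, chosen before the data are drawn. This includes the deterministic and stochastic right inverses of $f$ proposed in \cite{kurkin}. Lifted training tries to make the bare distribution match $\hat\mu:=\frac1D\sum_a\mu_{x_a}$. In total variation this goal is out of reach for $D=2$, even when the capacity is large.

\begin{corollary}[Lifted data cannot be matched]\label{cor:lift}
Assume A1, A2 and $2\le D\le k$, and fix a readout and a lift. With probability $1-o(1)$ over a random data set, every $U$ with $q_U(\{x_1,\dots,x_D\})\ge\gamma/k$ satisfies
\[
 \TV(P_U,\hat\mu)\ge1-1/D-o(1).
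\]
The same holds after conditioning $P_U$ on any event of probability at least $\gamma$.
\end{corollary}

\begin{proof}
Use \eqref{eq:classical} with $\lambda=3\lambda_0$, so that the lists have size at most $L=2^{o(n)}$. Put $A_x:=\{s:x\in\mathcal L(s)\}$. For $a\ne b$, independence of $x_a$ and $x_b$ gives $\mathbb E\,\mu_{x_b}(A_{x_a})\le L2^{-n}$. With probability $1-o(1)$ all these masses are at most $2^{-n/2}$, and then $\hat\mu(A_{x_a})\le1/D+2^{-n/2}$ for every $a$. For $U$ as in the statement, some $a$ has $q_U(x_a)\ge\gamma/k^2$. By \eqref{eq:classical}, the complement of $A_{x_a}$ has probability at most $\gamma^2/k$ under $P_U$, and at most $1/k$ after conditioning. The event $A_{x_a}$ gives the claimed distance.
\end{proof}

\section{Discussion and open problems}\label{sec:discussion}

Under A1 and A2 we have determined, to leading order, how many arbitrary data points a BSBM can fit with the best readout. The capacity grows linearly in the number of detected photons and only logarithmically in the number of modes. It is attained by a model that uses no multiphoton interference. These are statements about unstructured data, and they do not exclude an advantage on distributions with suitable structure.

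The main case that we have not settled is that of lossless or nearly lossless models with more than about $n^{3/2}$ photons. There, a factor of order $k$ separates \Cref{thm:lossless} from the erasure-code construction. Any dilute polynomial-size model that beats the construction to leading order, with efficient postselection, must lose its gain at loss rates slightly above $\log n/\sqrt n$. We do not know whether such a model exists.

Two further questions concern training. \Cref{cor:mmd} leaves a factor of $4$ in the constant, and it does not cover wide kernels with $\sigma^2$ of order $n$. \Cref{cor:lift} shows that the lifted data cannot be matched, but it does not describe the distribution generated at a minimizer of the lifted loss. Finally, our proof uses single-photon inputs and nonadaptive interferometers. It would be useful to know which entangled inputs or forms of feed-forward make the capacity grow with the number of parameters while keeping the loss classically estimable.

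\appendix

\section{Construction of the approximate projector}\label{app:poly}

We prove \Cref{lem:poly}. The value $F_\nu(1)$ is recovered from the first Taylor coefficients of $F_\nu$ after a change of variable, as in Barvinok's interpolation method \cite{barvinok}. Fix $\nu$ and write $F=F_\nu$. Put $y_i:=\nu_i-1\ge-1$ for $i\le k$, and $h:=\sum_{i>k}\nu_i=-\sum_{i\le k}y_i\ge0$. Then
\begin{equation}\label{eq:factor}
 F(u)=e^{-hu}\prod_{i=1}^k\beta(uy_i),\qquad\beta(v):=(1+v)e^{-v}.
\end{equation}

\paragraph{A small disc.}
For complex $v$ we have
\[
 \ln|\beta(v)|=\tfrac12\ln(1+2\operatorname{Re}v+|v|^2)-\operatorname{Re}v\le\min\{|v|^2/2,\ 2|v|\}.
\]
For real $s>-1$ we have
\[
 -\ln\beta(s)=\int_0^s\frac{t\,dt}{1+t}\ge\tfrac14\min\{s^2,|s|\}.
\]
If $|u|\le\eta/16$, these bounds give $|\beta(uy_i)|\le\beta(\eta y_i)^{-1/2}$. Also $|e^{-hu}|\le e^{h\eta/2}$. By \eqref{eq:factor}, $|F(u)|\le F(\eta)^{-1/2}$ on this disc. Cauchy's estimate gives $|e_d(\nu)|\le(16/\eta)^dF(\eta)^{-1/2}$, and so
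\begin{equation}\label{eq:tail}
 \Bigl|F(u)-\sum_{d=0}^\ell e_d(\nu)u^d\Bigr|\le4^{-\ell}F(\eta)^{-1/2}\qquad\text{for }|u|\le\eta/64 .
\end{equation}

\paragraph{A region joining $0$ to $1$.}
The tree function $T(z)=\sum_{r\ge1}r^{r-1}z^r/r!$ converges absolutely for $|z|\le1/e$, satisfies $T(z)e^{-T(z)}=z$ there, and has $T(1/e)=1$ \cite{corless}. Define
\[
 u(\zeta):=1-T(\zeta/e),\qquad|\zeta|\le1 .
\]
(The values $1-u(\zeta)$ fill the region bounded by the Szeg\H{o} curve.) This function is analytic in the open disc and continuous on the closed disc. It satisfies $u(0)=1$, $|1-u|\le1$ and $(1-u)e^u=\zeta$. In particular, $x:=\operatorname{Re}u\ge0$ and $|\operatorname{Im}u|\le1$. From
\[
 1-2x+|u|^2=|1-u|^2\le e^{-2x}\le1-2x+2x^2
\]
we obtain $|u|^2\le2x^2$. For $y\ge0$ it follows that $|\beta(uy)|^2\le(1+2xy+2x^2y^2)e^{-2xy}\le1$. For $y=-1$ we have $|\beta(-u)|=|\zeta|\le1$. Since also $|e^{-hu}|\le1$, \eqref{eq:factor} gives
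\begin{equation}\label{eq:bounded}
 |F(u(\zeta))|\le1\qquad\text{for }|\zeta|\le1 .
\end{equation}
Moreover, $1-\zeta=u^2\int_0^1te^{tu}\,dt$, and the real part of the integral is at least $\frac12\cos1>\frac14$. Hence
\begin{equation}\label{eq:corner}
 |u(\zeta)|\le2\,|1-\zeta|^{1/2}.
\end{equation}

\paragraph{Extrapolation.}
Put $z_0:=1-\theta$ and
\[
 \varphi(z):=u\Bigl(\frac{z_0-z}{1-z_0z}\Bigr),\qquad|z|\le1,
\]
so that $\varphi(z_0)=1$. For $|z|\le1/2$,
\[
 \Bigl|1-\frac{z_0-z}{1-z_0z}\Bigr|=\frac{\theta\,|1+z|}{|1-z_0z|}\le3\theta ,
\]
and \eqref{eq:corner} gives $|\varphi(z)|\le4\sqrt\theta=\eta/64$. Define a linear functional on polynomials $H$ by
\[
 \Lambda(H):=\sum_{r=0}^{\ell-1}\bigl(z_0^r-z_0^{2\ell-r}\bigr)\,[z^r]\,H(\varphi(z)),
\]
where $[z^r]$ extracts a Taylor coefficient. The weights are Babenko's classical multipliers for bounded analytic functions; see \cite{pinkus}. They lie in $[0,1]$, so Cauchy's estimate on $|z|=1/2$ gives
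\begin{equation}\label{eq:Lambda}
 |\Lambda(H)|\le2^\ell\max_{|u|\le\eta/64}|H(u)| .
\end{equation}
Let $g_d$ be the value of $\Lambda$ on the monomial of degree $d$. These numbers do not depend on $\nu$, and $|g_d|\le2^\ell$. By \eqref{eq:tail} and \eqref{eq:Lambda},
\begin{equation}\label{eq:first}
 \Bigl|\Lambda(F)-\sum_{d=0}^\ell g_de_d(\nu)\Bigr|\le2^{-\ell}F(\eta)^{-1/2}.
\end{equation}

Write $F(\varphi(z))=\sum_{r\ge0}b_rz^r$, so that $F(1)=\sum_rb_rz_0^r$. Let $\mathcal P(t)=\sum_{j\in\mathbb Z}z_0^{|j|}e^{ijt}$ be the Poisson kernel. Then
\[
 F(1)-\Lambda(F)=z_0^\ell\sum_{r\ge0}b_rz_0^{|r-\ell|}=z_0^\ell\int_0^{2\pi}F(\varphi(e^{it}))\,e^{-i\ell t}\,\mathcal P(t)\,\frac{dt}{2\pi}.
\]
The Poisson kernel is nonnegative and has mean one, so \eqref{eq:bounded} gives $|F(1)-\Lambda(F)|\le z_0^\ell\le e^{-\theta\ell}$. Adding this to \eqref{eq:first} proves the lemma, because $F(\eta)\le1$ and $2^{-\ell}\le e^{-\theta\ell}$. \qed

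\section{Symmetrization from copies of the columns}\label{app:sym}

We prove \Cref{lem:sym}. Divide the $Rk$ tensor factors into $k$ groups of size $R$, and put $\omega:=\bigotimes_iv_i^{\otimes R}$. Let $S=\bigotimes_iS_i$, where $S_i$ projects onto the symmetric subspace of group $i$. For a permutation $\pi$ of $\{1,\dots,k\}$, let $V_\pi$ permute the first factors of the groups, placing that of group $\pi(i)$ in group $i$. Define
\[
 K:=\frac1{\sqrt{k!}}\sum_\pi V_\pi S,\qquad H:=K^\dagger K=S\sum_\pi V_\pi S .
\]
After the first factors are collected at the front, the range of $K$ lies in $\mathcal H_m^k\otimes(\mathbb C^m)^{\otimes(R-1)k}$, and $K\omega=\psi_U\otimes\bigotimes_iv_i^{\otimes(R-1)}$. Furthermore,
\[
 H\omega=\sum_\pi\bigotimes_{i=1}^kS_i\bigl(v_{\pi(i)}\otimes v_i^{\otimes(R-1)}\bigr).
\]
The $v_i$ are orthonormal, so the terms of this sum are mutually orthogonal. The identity permutation contributes $\omega$, and each factor with $\pi(i)\ne i$ has squared norm $1/R$. At most $k^j$ permutations move exactly $j$ points. Hence
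\[
 \|(H-I)\omega\|^2\le\sum_{j\ge2}(k/R)^j\le2(k/R)^2 .
\]
Let $K=XH^{1/2}$ be the polar decomposition. The partial isometry $X$ has the same range as $K$ and does not depend on $U$. Since $|1-\sqrt t|\le|1-t|$ for $t\ge0$, we conclude that $\|X\omega-K\omega\|\le\|(I-H^{1/2})\omega\|\le\|(I-H)\omega\|\le2k/R$. \qed

\end{document}
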